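# Dimension-free lower bounds for the superlinear convergence of Nesterov accelerated BFGS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how momentum affects the local convergence of the Nesterov accelerated BFGS method (NA-BFGS) with unit steps. The objective is smooth and strongly convex, its Hessian is Lipschitz continuous at the minimizer, and the initial point and matrix are close to the minimizer and its Hessian. For every prescribed nonincreasing momentum schedule $(\mu_k)$ in $[0,1]$, we show that the worst relative error after $N$ iterations, taken over all dimensions, lies between $c^N\Lambda_N$ and $\Lambda_N$. Here $c>0$ is an absolute constant and

$$\Lambda_N=N^{-N/2}\prod_{k=0}^{N-1}\max\{1,\sqrt N\mu_k\}^{1/2}.$$

Thus the exponent in the rate $N^{-N/4}$ of Sahu and Pattanaik is optimal for constant positive momentum, while for their geometric schedule the optimal exponent is twice as large. A nonincreasing schedule keeps the BFGS rate $(C/N)^{N/2}$ exactly when $\mu_k=O(k^{-1/2})$. The lower bound uses a function of $N+1$ variables. We also show that every prescribed schedule in $[0,1]$ with infinitely many nonzero terms loses Q-superlinear convergence on some smooth strongly convex function of one variable.

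**Keywords:** Nesterov accelerated BFGS, Quasi-Newton methods, Lower bound, Momentum schedule, Superlinear convergence, Non-asymptotic

## 1 Introduction

We consider the minimization of a strongly convex function $f:\mathbb R^d\to\mathbb R$ whose gradient is Lipschitz continuous and whose Hessian is Lipschitz continuous at the minimizer $x_*$. We ask how much momentum can be added to the BFGS method before its local convergence deteriorates.

Near $x_*$, classical BFGS converges Q-superlinearly ([1], [2]), that is,

$$\|x_{k+1}-x_*\|=o(\|x_k-x_*\|).\tag{1}$$

Explicit rates were obtained by Rodomanov and Nesterov [3] and by Jin and Mokhtari [4]. The latter bound the relative error after $N$ iterations by $N^{-N/2}$, in any dimension, when the initial point is accurate and the initial matrix is accurate in the Frobenius norm.

Nesterov accelerated BFGS ([5], [6]) takes the quasi-Newton step from the extrapolated point $x_k+\mu_k(x_k-x_{k-1})$. Sahu and Pattanaik [7] obtained the rate $N^{-N/4}$ for it. Their analysis assumes that $\mu_k$ is at most a multiple of the current error, and for implementation they propose the schedule $\mu_k=\mu_0\rho^k$. This leaves open whether the loss of half the exponent is real, and whether the momentum has to be so small.

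We answer both questions. Under the initial conditions of [7, Corollary 7.1], we prove upper and lower bounds that agree up to a factor $c^N$ for every nonincreasing schedule in $[0,1]$. The table lists some cases, with $0<\mu_0\le1$ and the worst case taken over all dimensions.

| Momentum $\mu_k$ | Worst relative error, up to $e^{O(N)}$ |
|---|---|
| $\mu_0$ | $N^{-N/4}$ |
| $\mu_0(k+1)^{-a}$, $0<a<1/2$ | $N^{-(1/4+a/2)N}$ |
| $\mu_0(k+1)^{-a}$, $a\ge1/2$ | $N^{-N/2}$ |
| $\mu_0\rho^k$, $0<\rho<1$ | $N^{-N/2}$ |

For the non-asymptotic rate, the momentum assumption of [7] is therefore much stronger than necessary. For property (1) it is sharp. A rule that sets $\mu_k$ to a fixed function of the current error guarantees (1) if and only if that function is bounded by a multiple of the error. A prescribed schedule guarantees (1) if and only if it is eventually zero.

We know of no earlier lower bound showing a loss in the superlinear exponent caused by momentum. The classical Krylov subspace argument [8], recalled in Lemma 3, gives only $e^{-O(N)}N^{-N/2}$ and does not distinguish between schedules. For BFGS without momentum, Ding et al. [9] give a sharp sublinear lower bound on the gradient norm. Yuan [10], Liu, Li and Wen [11], and Xu and Hu [12] construct examples that limit the asymptotic order of BFGS with exact line search.

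Our constructions use several known ideas. Prescribing a trajectory and realizing it by smooth bumps is the approach of [11] and [12]. Building a matrix from a desired convergence history is familiar from GMRES [13]. Bao et al. [14] let Nesterov's gradient method enter a quadratic region with a velocity that a start from rest on the quadratic would not produce. The new ingredient is an exact NA-BFGS trajectory with mutually orthogonal quasi-Newton steps, built backwards in time, on which the even and odd iterates improve separately.

Sections 2–4 give the notation, the method and the assumptions, and Section 5 contains three lemmas. We prove the upper bound in Section 6 and the lower bound, our main result, in Section 7. Section 8 treats Q-superlinear convergence.

## 2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Let $H=\nabla^2f(x_*)$ and let $B_k$ be the Hessian approximation. With the constants $m$ and $M$ of Section 4, put

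$$r_k=H^{1/2}(x_k-x_*),\qquad \sigma_k=\frac{M}{m^{3/2}}\|r_k\|,\qquad \hat B_k=H^{-1/2}B_kH^{-1/2}.$$

A *schedule* is a sequence in $[0,1]$ that is fixed in advance. For a nonincreasing schedule $\nu=(\nu_k)_{k\ge0}$ and a number $0<t\le1$, define

$$\Lambda_N(\nu)=N^{-N/2}\prod_{k=0}^{N-1}\max\{1,\sqrt N\nu_k\}^{1/2},\qquad \lambda_k=\sqrt{t\max\{t,\nu_k\}}.\tag{2}$$

The sequence $\lambda_k$ is nonincreasing, $t\le\lambda_k\le1$, and $\nu_k\le\lambda_k^2/t$. If $t=\beta/\sqrt N$ with $0<\beta\le1$, then

$$\beta^N\Lambda_N(\nu)\le\prod_{k=0}^{N-1}\lambda_k\le\beta^{N/2}\Lambda_N(\nu).\tag{3}$$

We fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and has support in $(-1/4,1/4)$.

## 3 Nesterov accelerated BFGS

**Algorithm 1** NA-BFGS ([5], [6], [7])

**Require:** $x_0\in\mathbb R^d$, $W_0=B_0^{-1}\succ0$ and $v_0=0$. For $k=0,1,2,\dots$:

1. Choose $\mu_k$ and set $z_k=x_k+\mu_kv_k$.
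2. Set $x_{k+1}=z_k-W_k\nabla f(z_k)$ and $v_{k+1}=x_{k+1}-x_k$.
3. Set $s_k=x_{k+1}-z_k$ and $y_k=\nabla f(x_{k+1})-\nabla f(z_k)$.
4. If $s_k=0$, keep $W_{k+1}=W_k$. Otherwise set

$$W_{k+1}=\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)^TW_k\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)+\frac{s_ks_k^T}{s_k^Ty_k}.\tag{4}$$

For $B_k=W_k^{-1}$, the update (4) reads

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}.\tag{5}$$

The value of $\mu_0$ does not affect the iterates. The choice $\mu_k=0$ gives classical BFGS. Constant momentum gives Algorithm 1 of [7], and $\mu_k=\mu_0\rho^k$ gives Algorithm 2 of [7].

## 4 Assumptions

We call a problem $(f,x_0,B_0)$ with $x_0\ne x_*$ *admissible* if it satisfies the following conditions, which are those of [7, Corollary 7.1].

1. The function $f$ is $C^2$, and $mI\preceq\nabla^2f(x)\preceq LI$ for all $x$, where $m>0$.
2. For all $x$, we have $\|\nabla^2f(x)-\nabla^2f(x_*)\|\le M\|x-x_*\|$.
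3. The initial data satisfy $\sigma_0\le1/240$ and $\|\hat B_0-I\|_F\le1/10$.

For a schedule $\mu$, let

$$R_N(\mu)=\sup\frac{\|r_N\|}{\|r_0\|},$$

where the supremum is over the admissible problems of all dimensions.

Algorithm 1 is invariant under affine changes of variables. In proving upper bounds we may therefore take $x_*=0$ and $H=I$, so that $x_k=r_k$. In these variables $\|\nabla^2f(x)-I\|\le\hat M\|x\|$ with $\hat M=M/m^{3/2}$. Integration gives

$$\|\nabla f(x)-\nabla f(z)-(x-z)\|\le\frac{\hat M}2\|x-z\|\,(\|x\|+\|z\|).\tag{6}$$

## 5 Important Lemmas

The first two lemmas adapt the Frobenius norm analysis of [1] and [4].

**Lemma 1.** *Let $W=I+E$ be symmetric with $\|E\|\le1/8$. Let $s\ne0$ and $\|y-s\|\le\tau\|s\|$ with $\tau\le1/60$. Put $u=s/\|s\|$ and $P=I-uu^T$. Then the update $W_+$ given by (4) satisfies*

$$\|W_+-I\|_F^2\le\|E\|_F^2-\|Eu\|^2+4\tau^2.$$

*If $y=s$, then $W_+-I=PEP$.*

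*Proof.* Scale $s$ and $y$ so that $s=u$. Put $a=u^Ty$ and $p=Py/a$. Both $\|p\|$ and $|1/a-1|$ are at most $\tau'=\tau/(1-\tau)$. Since $I-yu^T/a=P-pu^T$, we have

$$W_+-I=PEP-\big(PWp\,u^T+u\,p^TWP\big)+\big(p^TWp+1/a-1\big)uu^T.$$

This proves the last claim. The three terms are orthogonal in the Frobenius inner product. The first satisfies $\|PEP\|_F^2\le\|EP\|_F^2=\|E\|_F^2-\|Eu\|^2$. The squared norms of the other two add up to at most

$$2\big(\tfrac98\tau'\big)^2+\big(\tfrac98\tau'^2+\tau'\big)^2\le4\tau^2.\qquad\square$$

**Lemma 2.** *Consider an admissible problem in the variables of Section 4, and let $\mu_k\in[0,1]$ be chosen in any way. Then $\|x_k\|\le(3/5)^k\|x_0\|$, and there are numbers $\theta_k\ge0$ such that*

$$\|x_{k+1}\|=\theta_k\|z_k\|,\qquad\sum_{k\ge0}\theta_k^2\le\frac1{25}.\tag{7}$$

*Proof.* Put $E_k=W_k-I$, $\alpha_k=\|E_ks_k\|/\|s_k\|$ and $\zeta_k=\frac1{60}(3/5)^k$. If $s_k=0$, then $z_k=x_{k+1}=0$, and we set $\alpha_k=\theta_k=0$. Note that $\sum_k\zeta_k^2=48^{-2}$ and $\|E_0\|_F\le1/9$. We prove the linear rate by induction, together with

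$$\|E_k\|_F^2+\sum_{j<k}\alpha_j^2\le\frac1{81}+4\sum_{j<k}\zeta_j^2.\tag{8}$$

The right side of (8) is always less than $1/64$.

Suppose both claims hold up to index $k$. We may assume $s_k\neq0$. We have $z_0=x_0$, and $\|z_k\|\le2\|x_k\|+\|x_{k-1}\|$ for $k\ge1$. Hence $\|z_k\|\le4(3/5)^k\|x_0\|$ and $\hat M\|z_k\|\le\zeta_k$.

Let $g=\nabla f(z_k)$. By (6), $\|g-z_k\|\le\zeta_k\|z_k\|/2$. From

$$x_{k+1}=(z_k-g)-E_kg\tag{9}$$

we get $\theta_k\le\frac1{120}+\frac18\cdot\frac{121}{120}<\frac17$. As $4/7<3/5$, the linear rate holds at $k+1$. Inequality (6) also gives $\|y_k-s_k\|\le\zeta_k\|s_k\|$, so Lemma 1 gives (8) at $k+1$. This completes the induction.

Finally, $E_kg=-W_k^{-1}E_ks_k$ and $s_k=-W_kg$, so $\|E_kg\|\le\frac97\alpha_k\|g\|\le\frac43\alpha_k\|z_k\|$. By (9), $\theta_k\le\zeta_k/2+4\alpha_k/3$. The $\ell^2$ norm of $(\theta_k)$ is therefore at most $\frac1{96}+\frac16<\frac15$. $\square$

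The next lemma is a form of the classical Krylov subspace bound (see [8]).

**Lemma 3.** *Let $f(x)=\|x\|^2/2$ and $0<t\le1/4$. Let $p_0,\dots,p_n$ be orthonormal and put $T=\sum_{i<n}(p_ip_{i+1}^T+p_{i+1}p_i^T)$. Suppose that at some iteration $K$,*

$$x_K=bp_0,\qquad W_K=I-tT,\qquad v_K\perp p_0,\dots,p_n.$$

*Then $\|x_{K+n}\|\ge|b|t^n/2$ for all real values of the momentum coefficients.*

*Proof.* Let $S_j=\operatorname{span}\{v_K\}+W_K\operatorname{span}\{p_i:i<j\}$. These spaces increase with $j$, $W_Kp_0\in S_1$, and $W_KS_j\subset S_{j+1}$. We claim that

$$x_{K+j}\in bp_0+S_j,\qquad v_{K+j}\in S_j,\qquad\operatorname{range}(W_{K+j}-W_K)\subset S_{j+1}.$$

This holds for $j=0$. If it holds for $j$, then $z_{K+j}\in bp_0+S_j$, so $s_{K+j}=-W_{K+j}z_{K+j}\in S_{j+1}$. The correction in (4) has range in the span of $s_{K+j}$ and $W_{K+j}s_{K+j}$, which lies in $S_{j+2}$. The claim follows for $j+1$.

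Define $w_{-1}=0$, $w_0=1$ and $w_{i+1}=w_i/t-w_{i-1}$. By induction, $0\le w_{i-1}\le w_i\le t^{-i}$. The vector $w=\sum_{i=0}^nw_ip_i$ is orthogonal to $S_n$, and $\|w\|\le2t^{-n}$. Hence $w^Tx_{K+n}=b$, and the Cauchy–Schwarz inequality completes the proof. $\square$

## 6 Upper Bound for Nesterov Accelerated BFGS

**Theorem 1.** *Let $\nu$ be a nonincreasing schedule. Run Algorithm 1 on an admissible problem with coefficients $0\le\mu_k\le\nu_k$, which may be chosen adaptively. Then*

$$\|r_N\|\le\Lambda_N(\nu)\|r_0\|\qquad\text{for all }N\ge1.$$

*Proof.* Use the variables of Section 4 and take $t=1/(2\sqrt N)$ in (2). Put $\Phi_0=\|x_0\|$ and $\Phi_k=\max\{\|x_k\|,\lambda_k\|x_{k-1}\|\}$ for $k\ge1$. Then

$$\|z_k\|\le2\|x_k\|+\nu_k\|x_{k-1}\|\le\Big(2+\frac{\lambda_k}t\Big)\Phi_k\le\frac{3\lambda_k}t\Phi_k,$$

and the resulting bound also holds for $k=0$. By (7) and $\lambda_{k+1}\le\lambda_k$,

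$$\Phi_{k+1}\le\lambda_k\max\{1,3\theta_k/t\}\,\Phi_k.$$

Since $\max\{1,\xi\}\le\exp(\xi^2/(2e))$ for $\xi\ge0$, Lemma 2 gives

$$\prod_{k<N}\max\{1,3\theta_k/t\}\le\exp\Big(\frac{18N}{25e}\Big)\le2^{N/2}.$$

By (3), $\prod_{k<N}\lambda_k\le2^{-N/2}\Lambda_N(\nu)$. Hence $\|x_N\|\le\Phi_N\le\Lambda_N(\nu)\|x_0\|$. $\square$

**Remark 1.** The choice $\nu_k=0$ recovers the BFGS rate $N^{-N/2}$ of [4]. The choice $\nu_k=1$ gives the bound $N^{-N/4}$ of [7, Corollary 7.1] for all momentum coefficients in $[0,1]$.

Taylor's theorem gives $|f(x_k)-f(x_*)-\|r_k\|^2/2|\le\sigma_k\|r_k\|^2/6$. Thus every upper or lower bound on $\|r_N\|/\|r_0\|$ in this paper gives, after squaring, a bound on the relative function error, up to a factor $1.01$.

## 7 Lower Bound for Nesterov Accelerated BFGS

In this section $N\ge1$ is fixed, $\nu$ is a nonincreasing schedule, and $\mu$ is a schedule with $\mu_k\ge\nu_k$ for $k\ge1$. Let $q_1,\dots,q_{N+1}$ be the standard basis of $\mathbb R^{N+1}$. Let $0<t\le1/100$, and define $\lambda_k$ by (2).

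The idea is as follows. When the errors fall quickly, $z_k$ is close to $-\mu_kx_{k-1}$. The step from $z_k$ then improves on $x_{k-1}$ instead of $x_k$, and a matrix error of size $t$ yields a reduction by $t\mu_k$ only once in two iterations. We must prevent the BFGS updates from removing this matrix error, and we do so by making the steps $s_k$ orthogonal.

**Proposition 1.** *There are $x_0,x_1\in\mathbb R^{N+1}$ and a symmetric matrix $B_1$ such that, with $v_1=x_1-x_0$,*

$$q_1^Tx_0=1,\quad q_1^Tx_1=0,\quad\|x_0\|\le2,\quad\|x_1\|\le t,\quad1\le\|v_1\|\le\tfrac43,\quad\|B_1-I\|\le3t,\tag{10}$$

*and Algorithm 1, continued from $(x_1,v_1,B_1)$ on the function $\|x\|^2/2$, satisfies*

$$\|x_N\|\ge\frac{t^2}2\,4^{-N}\prod_{k=0}^{N-1}\lambda_k.\tag{11}$$

*Proof.* **Step 1: the scales.** Let $K$ be the largest integer in $[1,N]$ such that $\nu_k\ge t$ for all $1\le k<K$. Define

$$b_1=1,\qquad b_2=t/4,\qquad b_{k+1}=\lambda_kb_k/4\quad(2\le k\le K).$$

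Then $b_{k+1}\le\lambda_kb_k/4\le b_k/4$ for $1\le k\le K$. For $1\le k<K$ we have $\lambda_k\le\mu_k$ and $\lambda_k\lambda_{k+1}\le\lambda_k^2\le t\mu_k$. Hence

$$b_{k+1}\le\frac{\mu_kb_k}4,\qquad b_{k+2}\le\frac{t\mu_kb_k}{16}\qquad(1\le k<K).\tag{12}$$

**Step 2: the points.** Put $x_K=b_{K+1}q_{K+1}$ and $v_K=-b_Kq_K$. Going backwards, define

$$v_k=-b_kq_k+\frac{v_{k+1}}{\mu_k}\quad(1\le k<K),\qquad x_{k-1}=x_k-v_k\quad(1\le k\le K).$$

For $k\le j\le K$, the $j$-th coordinate of $v_k$ is $-b_j/(\mu_k\cdots\mu_{j-1})$. By (12), its absolute value is at most $4^{-(j-k)}b_k$. All other coordinates of $v_k$ vanish.

Now let $1\le k\le K+1$. The vector $x_{k-1}=x_K-\sum_{i=k}^Kv_i$ is supported on the coordinates $k,\dots,K+1$. Its $k$-th coordinate is $b_k$, and

$$0\le q_{k+j}^Tx_{k-1}\le(j+1)4^{-j}b_k\qquad(0\le j\le K+1-k).\tag{13}$$

Since $\sum_{j\ge0}(j+1)4^{-j}=16/9$, we obtain

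$$b_k\le\|x_{k-1}\|\le\tfrac{16}9b_k\quad(1\le k\le K+1),\qquad b_k\le\|v_k\|\le\tfrac43b_k\quad(1\le k\le K).\tag{14}$$

This proves the claims about vectors in (10).

For $1\le k<K$, put $z_k=x_k+\mu_kv_k$. The step that the method has to take from $z_k$ is

$$s_k=x_{k+1}-z_k=v_{k+1}-\mu_kv_k=\mu_kb_kq_k.\tag{15}$$

**Step 3: the matrices.** Let $T$ be the matrix of Lemma 3 for $n=N-K$ and $p_i=q_{K+1+i}$. Put $B_K=(I-tT)^{-1}$. For $1\le k<K$ define

$$\ell_k=-\frac{z_k}{\mu_kb_k}=q_k-\frac{x_{k+1}}{\mu_kb_k},\qquad B_k=B_{k+1}-q_kq_k^T+\ell_k\ell_k^T.\tag{16}$$

With $\Gamma_k=\sum_{i=k}^{K-1}x_{i+1}q_i^T/(\mu_ib_i)$, this means

$$B_k=B_K-\Gamma_k-\Gamma_k^T+\Gamma_k\Gamma_k^T.$$

The nonzero entries of $\Gamma_k$ lie in positions $(i+2+j,i)$ with $j\ge0$. By (12) and (13), such an entry lies between $0$ and $(t/16)(j+1)4^{-j}$. Summing the operator norms of the individual subdiagonals gives $\|\Gamma_k\|\le t/9$. As $\|T\|\le2$,

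$$\|B_k-I\|\le\frac{2t}{1-2t}+\frac{2t}9+\frac{t^2}{81}\le3t\qquad(1\le k\le K).$$

In particular, every $B_k$ is positive definite, and (10) holds.

**Step 4: the method follows these points.** Let $1\le k<K$. We have $B_Kq_k=q_k$, and $\ell_i\perp q_k$ for $i>k$. Hence $B_{k+1}q_k=q_k$. Since $\ell_k^Tq_k=1$, formula (16) gives $B_kq_k=\ell_k$. By (15), this says that $B_ks_k=-z_k$. So the method moves from $z_k$ to $x_{k+1}$.

On the quadratic, $y_k=s_k$ is a multiple of $q_k$. The update (5) therefore returns $B_k-\ell_k\ell_k^T+q_kq_k^T=B_{k+1}$. By induction, the run from $(x_1,v_1,B_1)$ reaches $(x_K,v_K,B_K)$.

**Step 5: the remaining iterations.** Lemma 3 gives $\|x_N\|\ge b_{K+1}t^{N-K}/2$. If $K<N$, then $\nu_K<t$, so $\lambda_k=t$ for all $k\ge K$. In all cases,

$$\|x_N\|\ge\frac t2\,4^{-K}\prod_{k=2}^N\lambda_k.$$

Since $\lambda_0,\lambda_1\le1$ and $\lambda_N\ge t$, inequality (11) follows. $\square$

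Algorithm 1 starts with zero velocity, whereas Proposition 1 needs a particular $v_1$. We produce this velocity by changing the quadratic near $x_0$ only.

**Proposition 2.** *There is an absolute constant $C_0\ge1$ with the following property. If (10) holds and $C_0t\le1/2$, then there is $f\in C^\infty(\mathbb R^{N+1})$ such that:*

1. *$\frac12I\preceq\nabla^2f\preceq\frac32I$, and $\nabla^2f$ is globally Lipschitz continuous with constant $C_0t$;*
2. *$f(x)=\|x\|^2/2$ near every point $x$ with $\|x-x_0\|\ge1/2$, so $x_*=0$ and $H=I$;*
3. *Algorithm 1, started at $x_0$ with $v_0=0$ and $B_0=\nabla^2f(x_0)$, reaches $(x_1,v_1,B_1)$ and then coincides with the run on $\|x\|^2/2$.*

*Proof.* Put $s_0=v_1$, $y_0=B_1s_0$ and $g_0=x_1-y_0$. Define

$$F(w)=\frac{ww^T}{w^Ts_0},\qquad B_0=B_1-F(y_0)+F(-g_0).$$

Both $y_0$ and $-g_0=y_0-x_1$ lie within $4t\|s_0\|$ of $s_0$. On the ball $\|w-s_0\|\le\|s_0\|/2$, the derivative of $F$ has norm at most

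$$\frac{2\|w\|}{w^Ts_0}+\frac{\|w\|^2\|s_0\|}{(w^Ts_0)^2}\le\frac{15}{\|s_0\|}\le15.$$

Hence $\|B_0-I\|\le18t$, and $B_0\succ0$. Since $F(w)s_0=w$, we have $B_0s_0=-g_0$. The update (5) of $B_0$ with the pair $(s_0,y_0)$ is therefore $B_0-F(-g_0)+F(y_0)=B_1$.

Let $h=g_0-x_0=-(B_1-I)s_0$, so that $\|h\|\le4t$. Define

$$f(x)=\tfrac12\|x\|^2+\varphi(x-x_0),\qquad\varphi(w)=\chi(\|w\|^2)\Big(h^Tw+\tfrac12w^T(B_0-I)w\Big).$$

The first three derivatives of $w\mapsto\chi(\|w\|^2)$ have operator norms bounded independently of the dimension. By the product rule, the second and third derivatives of $\varphi$ have norm at most $C_0t$ for an absolute constant $C_0\ge1$. This proves claim 1. Claim 2 follows from the choice of $\chi$ and $\|x_0\|\ge1$. Moreover, $\nabla f(x_0)=g_0$ and $\nabla^2f(x_0)=B_0$.

It remains to check that the points $x_k,z_k$ ($k\ge1$) of the quadratic run avoid the perturbation. Since $q_1^Tx_0=1$, it suffices to show that their first coordinates are at most $1/2$. For $x_1$ and $z_1$ these coordinates are $0$ and $-\mu_1$.

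By the last claim of Lemma 1, $\|W_k-I\|\le\|W_1-I\|\le4t$ along the quadratic run. Hence $\|x_{k+1}\|\le4t\|z_k\|$. Starting from $\|x_1\|\le t$ and $\|z_1\|\le2$, induction gives $\|x_k\|\le8t$ and $\|z_k\|\le24t<1/2$ for $k\ge2$.

In particular, $\nabla f(x_1)-\nabla f(x_0)=x_1-g_0=y_0$, and claim 3 follows. $\square$

**Theorem 2.** *For every $0<\eta\le1/240$ there is $c>0$, depending only on $\eta$, with the following property. Let $N\ge1$, let $\nu$ be a nonincreasing schedule, and let $\mu$ be a schedule with $\mu_k\ge\nu_k$ for $k\ge1$. Then there is an admissible problem in dimension $d=N+1$, with $f\in C^\infty$ and*

$$m=\tfrac12,\qquad L=\tfrac32,\qquad B_0=\nabla^2f(x_0),\qquad\sigma_0\le\frac\eta{\sqrt d},\qquad\|\hat B_0-I\|_F\le\eta,$$

*on which Algorithm 1 satisfies*

$$\|r_N\|\ge c^N\Lambda_N(\nu)\|r_0\|.$$

*Proof.* Take $\beta=\eta/(9C_0)$ and $t=\beta/\sqrt N$. Apply Propositions 1 and 2, and put $M=C_0t$. Since $d\le2N$,

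$$\sigma_0\le6C_0t\le\frac\eta{\sqrt d},\qquad\|B_0-I\|_F\le\sqrt d\,M\|x_0\|\le\sqrt d\,\sigma_0\le\eta.$$

By (3), (11) and $\|x_0\|\le2$,

$$\frac{\|r_N\|}{\|r_0\|}\ge\frac{\beta^2}{4N}\Big(\frac\beta4\Big)^N\Lambda_N(\nu)\ge\Big(\frac{\beta^3}{16}\Big)^N\Lambda_N(\nu).\qquad\square$$

The example also satisfies the stronger hypotheses of [7, Corollary 7.2], where the initial matrix is the exact Hessian. From now on, $c$ is the constant for $\eta=1/240$.

**Corollary 7.1.** *For every nonincreasing schedule $\mu$ and all $N\ge1$,*

$$c^N\Lambda_N(\mu)\le R_N(\mu)\le\Lambda_N(\mu).$$

*For such a schedule, a bound $R_N(\mu)\le(C/N)^{N/2}$ holds for some $C$ and all $N$ if and only if $\mu_k=O(k^{-1/2})$.*

*Proof.* The first claim is Theorems 1 and 2 with $\nu=\mu$.

By monotonicity, $\Lambda_N(\mu)\ge N^{-N/2}(\sqrt N\mu_{N-1})^{N/2}$. So the bound $R_N(\mu)\le(C/N)^{N/2}$ forces $\sqrt N\mu_{N-1}\le C/c^2$.

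Conversely, suppose $\mu_k\le A/\sqrt{k+1}$ with $A\ge1$. Then $\max\{1,\sqrt N\mu_k\}\le A\sqrt{N/(k+1)}$ for $k<N$. Since $N^N/N!\le e^N$, we get $\Lambda_N(\mu)\le(A\sqrt e/N)^{N/2}$. $\square$

**Corollary 7.2.** *Let $\mu$ be a schedule.*

1. *If $\underline\mu=\inf_{k\ge1}\mu_k>0$, then $(c\sqrt{\underline\mu})^NN^{-N/4}\le R_N(\mu)\le N^{-N/4}$.*
2. *If $\mu_k=\mu_0(k+1)^{-a}$ with $\mu_0>0$ and $a\ge0$, then*
$$\ln R_N(\mu)=-\gamma N\ln N+O(N),\qquad\gamma=\min\Big\{\frac14+\frac a2,\frac12\Big\}.$$
3. *If $\mu_k=\mu_0\rho^k$ with $0<\rho<1$, then*
$$c^NN^{-N/2}\le R_N(\mu)\le N^{-\frac N2+\frac14+\frac{\ln N}{8\ln(1/\rho)}}.$$

*Proof.* For claim 1, use $\nu_k=\underline\mu$ in Theorem 2 and $\nu_k=1$ in Theorem 1.

For claim 2 with $a\le1/2$ and $k<N$, the number $\max\{1,\sqrt N\mu_k\}$ lies between $\mu_0\sqrt N(k+1)^{-a}$ and $\sqrt N(k+1)^{-a}$. Now use $\ln N!=N\ln N+O(N)$. For $a>1/2$, use Corollary 7.1 and $\Lambda_N\ge N^{-N/2}$.

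For claim 3, at most $1+\ln N/(2\ln(1/\rho))$ factors of the product in (2) exceed $1$, and each is at most $N^{1/4}$. $\square$

**Remark 2.** For the schedules in claim 2, the number of iterations needed to guarantee $\|r_N\|\le\alpha\|r_0\|$ in all dimensions is

$$\Big(\frac1\gamma+o(1)\Big)\frac{\ln(1/\alpha)}{\ln\ln(1/\alpha)}\qquad(\alpha\to0).$$

For BFGS, Corollary 7.1 gives the same formula with $\gamma=1/2$. In this worst-case sense, constant momentum asymptotically doubles the number of iterations. It also needs two gradients per iteration, so it quadruples the number of gradient evaluations.

**Remark 3.** No momentum rule, adaptive or not, can raise the dimension-free exponent above $1/2$. Apply Lemma 3 with $K=0$, $n=N$ and $t=1/(20\sqrt N)$. This quadratic problem is admissible, because $\|B_0-I\|_F\le t\sqrt{2N}/(1-2t)<1/10$. Its relative error is at least $\frac12(20\sqrt N)^{-N}$ for all real momentum coefficients.

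**Remark 4.** The usual restart tests do not detect the slow trajectory. Take constant positive momentum, $\nu=\mu$, and $N$ so large that $t\le\mu_1$. Then $K=N$. By (14), the values $f(x_0),\dots,f(x_N)$ decrease strictly. For $1\le k<N$, the signs of the coordinates give $\nabla f(z_k)^Tv_{k+1}=x_{k+1}^Tv_{k+1}\le0$, and for $k=0$ we have $g_0^Ts_0<0$. Hence neither the function test nor the gradient test of [15] is triggered. Moreover, $\nabla f(x_{k+1})^Ts_k=0$ for $1\le k<N$, so each of these unit steps is an exact line search step.

## 8 Q-superlinear Convergence of Nesterov Accelerated BFGS

We now turn to property (1). To treat schedules and error-dependent rules together, let

$$\mu_k=\omega_k(\|r_k\|),\tag{17}$$

where $\omega_k:[0,\infty)\to[0,1]$ are arbitrary functions.

**Theorem 3.** *Consider Algorithm 1 with the rule (17).*

1. *Suppose there is $C$ such that $\omega_k(\xi)\le C\xi$ for all $\xi\ge0$ and all large $k$. Then (1) holds on every admissible problem.*
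2. *Suppose $\limsup_{\xi\downarrow0}\omega_k(\xi)/\xi=\infty$ for infinitely many $k$, and let $0<\eta\le1/240$. Then there is an admissible problem with $f\in C^\infty(\mathbb R)$, $B_0=f''(x_0)$ and $\sigma_0\le\eta$, on which $x_k\ne x_*$ for all $k$ and*
$$\limsup_{k\to\infty}\frac{|x_{k+1}-x_*|}{|x_k-x_*|}=\infty.$$
*The values of $m$, $L$, $M$ and $\sigma_0$ in this example depend only on $\eta$.*

*Proof.* For claim 1, Lemma 2 gives $\|r_{k+1}\|\le\theta_k(2+C\|r_{k-1}\|)\|r_k\|$ for large $k$, and $\theta_k\to0$.

For claim 2, choose an infinite set $J\subset\{2,3,\dots\}$ of indices with the stated property, no two of them consecutive. Let $0<\beta\le1/100$; its value is fixed in Step 3.

**Step 1: the points.** Put $x_0=z_0=1$. Once $x_0,\dots,x_k$ are chosen, define

$$z_k=x_k+\omega_k(|x_k|)(x_k-x_{k-1})\qquad(k\ge1).$$

Let $\varrho_k>0$ be the smaller of $1$ and the distance from $z_k$ to the finite set $\{0,x_0,\dots,x_k,z_0,\dots,z_{k-1}\}\setminus\{z_k\}$. Put

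$$\varepsilon_0=\beta,\qquad\varepsilon_k=\beta2^{-k}\min_{i<k}\varrho_i^{\,i+2}\quad(k\ge1).$$

Note that $\varepsilon_k$ depends only on $x_0,\dots,x_{k-1}$. We choose the points so that, for all $k\ge0$:

- (a) $0<|x_{k+1}|\le\varepsilon_k|z_k|$;
- (b) $x_{k+1}=kx_k$ if $k\in J$, and $x_{k+1}x_k<0$ if $k\notin J$;
- (c) $|x_{k+1}|\le|x_i|/6$ for all $i\le k$, except when $i=k\in J$.

By (b), $x_k-x_{k-1}$ has the sign of $x_k$. Hence $z_k$ has the sign of $x_k$, and $|z_k|\ge|x_k|$.

Suppose $x_0,\dots,x_k$ are chosen and $k\notin J$. If $k+1\notin J$, any sufficiently small $x_{k+1}$ of sign opposite to $x_k$ will do. If $n=k+1\in J$, take $x_n$ of sign opposite to $x_k$ with $|x_n|=\xi$, and put $x_{n+1}=nx_n$. Since $|z_n|\ge\omega_n(\xi)|x_k|$, condition (a) at index $n$ holds if

$$n\xi\le\varepsilon_n\,\omega_n(\xi)\,|x_k|.$$

By hypothesis, this inequality holds for some arbitrarily small $\xi>0$. The other conditions at indices $k$ and $n$ hold for all small $\xi$. The construction continues from $n+1\notin J$.

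**Step 2: the points are separated.** Let $j>k$. By (a) and (c), $|x_j|\le|z_k|/6$. Therefore $|z_j|\le|z_k|/2$ for $j\ge k+2$. If $k\notin J$, then $z_{k+1}$ and $z_k$ have opposite signs. If $k\in J$, then $|z_{k+1}|\le2|x_{k+1}|\le|z_k|/3$. In all cases, $x_j$ and $z_j$ are at distance at least $|z_k|/2$ from $z_k$.

We also have $z_j\ne x_k$ for $j>k$. If $k\notin J$, then $z_{k+1}x_k<0$, and $|z_j|\le|x_k|/2$ for $j\ge k+2$. If $k\in J$, then $|z_{k+1}|>|x_k|$, $z_{k+2}x_k<0$, and $|z_j|\le|x_k|/2$ for $j\ge k+3$.

Put $\chi_k(x)=\chi((x-z_k)/\varrho_k)$, and note that $\varrho_k\le|z_k|$. By the preceding two paragraphs and the definition of $\varrho_k$, this function equals $1$ near $z_k$. It vanishes near $0$ and near each $x_j$ and $z_j$ with $j\ne k$. The value $\iota_k=\chi_k(x_k)$ is $1$ if $x_k=z_k$, and is $0$ otherwise.

**Step 3: the function.** Put

$$s_k=x_{k+1}-z_k,\qquad a_k=\frac{x_{k+1}}{s_k},\qquad\kappa_k=\iota_{k+1}\frac{s_{k+1}}{s_k}.$$

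By (a), $|z_k|/2\le|s_k|\le2|z_k|$. It follows that $|a_k|\le2\varepsilon_k$ and $|\kappa_k|\le4\varepsilon_k$. Also $|s_k|\le4$, since all $|x_j|\le1$. Define

$$G_k=\sum_{j>k}a_j\prod_{i=k}^{j-2}(1+\kappa_i),\qquad B_k=1-a_k-G_k.$$

The products are at most $e^{8\beta}\le2$ in absolute value. Hence

$$|G_k|\le4\beta2^{-k}\varrho_k^{\,k+2},\qquad|B_k-1|\le6\beta,\qquad G_k=a_{k+1}+(1+\kappa_k)G_{k+1}.\tag{18}$$

Define $f$ by $f(0)=0$ and

$$f'(x)=x+(B_0-1)(x-1)\chi_0(x)+\sum_{k\ge0}G_ks_k\chi_k(x).$$

The $j$-th derivative of the $k$-th term of the series is bounded by $16\beta2^{-k}\varrho_k^{\,k+2-j}\|\chi^{(j)}\|_\infty$. Thus every differentiated series converges uniformly, and $f\in C^\infty$. Since $\varrho_0=1$, we also get $|f''-1|\le C_1\beta$ and $|f'''|\le C_1\beta$ for an absolute constant $C_1\ge1$.

By Step 2, $f'(0)=0$, $f''(0)=1$ and $f''(1)=B_0$. Take $\beta=\eta/(3C_1)$, $m=1/2$, $L=3/2$ and $M=C_1\beta$. Then the problem is admissible, $\sigma_0\le\eta$, $x_*=0$ and $H=1$.

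**Step 4: the method follows these points.** By Step 2,

$$f'(z_k)=z_k+G_ks_k=-B_ks_k,\qquad f'(x_{k+1})=x_{k+1}+\kappa_kG_{k+1}s_k.$$

The first identity shows that the step from $z_k$ with the matrix $B_k$ ends at $x_{k+1}$. In one dimension the update (5) returns $y_k/s_k$. By (18),

$$\frac{y_k}{s_k}=1+\kappa_kG_{k+1}-G_k=1-a_{k+1}-G_{k+1}=B_{k+1}.$$

Hence Algorithm 1 generates the sequence $(x_k)$. By (b), $|x_{k+1}|/|x_k|=k$ for every $k\in J$. $\square$

**Corollary 8.1.** *A schedule guarantees (1) on all admissible problems if and only if it is eventually zero. A rule $\mu_k=\omega(\|r_k\|)$, with $\omega:[0,\infty)\to[0,1]$ and $\omega(0)=0$, does so if and only if $\omega(\xi)=O(\xi)$ as $\xi\downarrow0$.*

*Proof.* Apply Theorem 3 to the constant functions $\omega_k=\mu_k$, and then to $\omega_k=\omega$. Since $\omega\le1$, a linear bound near $0$ extends to all $\xi\ge0$. $\square$

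**Remark 5.** The contraction $\sigma_{k+1}\le\rho\sigma_k$ in [7, Theorem 1] is derived from condition (32) of that paper, which has the form $\mu_k\le C\sigma_k$. Algorithm 2 of [7] uses $\mu_k=\mu_0\rho^k$ with $\mu_0>0$ instead. By our Theorem 1, this schedule violates condition (32) for all large $k$ on every admissible problem. Theorem 3 shows that the contraction can then fail infinitely often, however small $\mu_0$ is. The non-asymptotic bound stated for that algorithm in [7, Corollary 7.1] is nevertheless true, and Corollary 7.2 doubles its exponent.

## 9 Conclusion

For nonincreasing schedules in $[0,1]$, we have determined the dimension-free worst-case local error of NA-BFGS up to a factor $c^N$. As the schedule changes from constant to order $k^{-1/2}$, the exponent rises from $1/4$ to the BFGS value $1/2$, and no momentum rule exceeds that value. Q-superlinear convergence is more fragile: a prescribed schedule guarantees it only if the momentum is eventually switched off.

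Some questions remain. The function in Theorem 2 depends on $N$ and on the schedule, and it has $N+1$ variables, so it does not determine the asymptotic rate in a fixed dimension. We have not tried to optimize the small constant $c$. The function is quadratic outside one ball around $x_0$, and we do not know whether the exponent $1/4$ is attained by exact quadratics when the method starts from rest. Finally, our two bounds need not agree for schedules with repeated restarts.
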